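# Minimax-Optimal Model-free Learning for Branching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of learning to control an unknown Branching Markov Decision Process (BMDP). Q-learning is known to find the optimal values of a BMDP in the limit, but this says nothing about the price paid on the way, and a single wrong action can make the population explode. Suppose there are $S$ types and $A$ actions, one-step costs and optimal expected costs lie in $[1,B]$, and the number of offspring has second moment at most $\sigma^2$. We give a model-free learner whose expected regret over $K$ episodes is $\tilde O(\sigma\sqrt{B^3SAK}+\sigma^2B^2SA)$. It needs no terminating strategy to start from and does not know $B$. Both terms are optimal up to logarithmic factors, even among model-based learners. The order in which entities are expanded does not affect the optimal cost, but it is decisive for learning. We attain the same leading term when the order is that of a call stack, whereas breadth-first order forces regret exponential in $S$.

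## 1 Introduction

A branching process describes a population whose entities reproduce independently, each according to its type. In a Branching Markov Decision Process (BMDP), a controller selects an action for each entity. The action determines a cost and the distribution of the offspring. The aim is to minimise the expected cost paid until the population dies out. Tasks that create subtasks, recursive procedures and infections under treatment can all be modelled in this way.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [13] proposed to control an unknown BMDP by reinforcement learning, and proved that Q-learning converges in the limit. They pointed out that the finite-time analysis available for Markov decision processes (MDPs) [10] does not carry over. We address the resulting question: how much does it cost to learn a BMDP while running it?

A small example shows the difficulties. A job $J$ has three actions, each of cost 1:

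$$
\begin{aligned}
J&\xrightarrow{a_1} 49\%: JJ \ \text{ or }\ 51\%:\epsilon,\\
J&\xrightarrow{a_2} 51\%: JJ \ \text{ or }\ 49\%:\epsilon,\\
J&\xrightarrow{a_3} 90\%: JZ \ \text{ or }\ 10\%:\epsilon .
\end{aligned}
$$

Always playing $a_1$ has expected cost 50, and always playing $a_2$ has infinite expected cost. It takes thousands of trials to tell the two apart. The learner cannot reset the system in the meantime, so it must pay for every job it creates.

The third action raises a different problem. If $Z$ has cost $x$, then always playing $a_3$ costs $10+9x$. An optimistic learner who has not examined $Z$ will favour $a_3$ and may accumulate many copies of $Z$. If these turn out to be expensive, it may convert all of them into copies of another unexamined type, and so on. In an MDP, a wrong estimate affects one current state. In a BMDP it is multiplied by the size of the population, and these factors can compound.

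### 1.1 Related work

Controlled branching processes go back at least to Pliska [17]. When the model is known, the optimal expected cost can be computed in polynomial time [9].

After [13], the same authors studied recursive MDPs [14], whose single-exit case corresponds to BMDPs run on a stack. They obtained polynomial PAC bounds for that case, assuming a bound on the expected termination time of *every* strategy, in the model and in its small perturbations. Du and Chen [8] proved near-optimal regret bounds for a model-based learner in a finite-horizon branching model. They assume that every action has at most one successor in expectation. They also prove an exponential lower bound without this assumption, on instances whose optimal value is itself exponential. Both assumptions exclude the example above. We know of no earlier regret bound, model-based or model-free, that allows explosive strategies.

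BMDPs with at most one offspring are stochastic shortest path problems. For costs in $[0,1]$, their minimax regret has leading term $\tilde\Theta(B\sqrt{SAK})$ [7,19]. Chen et al. [5] attain it with a model-free learner, with an additive term $\tilde O(B^5S^2A/c_{\min}^4)$, where $c_{\min}$ is the least cost.

We borrow several ideas.

- Estimating differences of value functions to reduce variance comes from [18,20], and in recursive form from [16]. We index these differences as in a Fenwick tree [12].
- Optimism through a minimum of batch means is due to Cassel, Levy and Mansour [3]. See Cassel and Rosenberg [4] for its use in MDPs with Feige's inequality.
- Running light tasks first to keep a task pool small was studied for known, uncontrolled processes in [2].
- Our first lower bound uses the change of measure of [1] and the tree construction of [15]. Our second has an analogue in the control of unknown linear systems [6].

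### 1.2 Summary of the results

The regret is the expected cost of $K$ episodes minus the optimal expected cost. With the parameters of the abstract, and with $m$ bounding the number of offspring, we prove the following.

| Order of expansion | Regret | Where |
|---|---|---|
| Chosen by the learner | $\tilde\Theta\big(\sigma\sqrt{B^3SAK}+\sigma^2B^2SA\big)$ | Theorems 7(a), 9 |
| Stack | $\tilde O\big(\sigma\sqrt{B^3SAK}+m^2B^3S(A+B)\big)$ | Theorem 7(b) |
| Breadth-first | $2^{\Omega(S)}$, with $A,B,m$ constant and $K=1$ | Theorem 10 |

The upper bounds hold for all $K$. The lower bound in the first row holds for $K\ge2\sigma^2B$, which includes a range where the second term dominates. In particular, branching raises the minimax dependence on $B$ from $B$ to $B^{3/2}$.

Our learner stores $\tilde O(SA)$ numbers and estimates no transition probabilities. We also bound the time it needs to approximate the optimal value (Corollary 8). The step specific to branching is Lemma 5, which shows that a simple scheduling rule stops estimation errors from compounding.

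## 2 Problem Definitions

### 2.1 Preliminaries

We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Operations on vectors and comparisons between them are entrywise. The notation $O(\cdot)$ hides absolute constants only, while $\tilde O(\cdot)$ also hides logarithmic factors.

The set of finite lists over $P$ is $P^*$, and $\epsilon$ is the empty list. For a vector $x\in\mathbb R^P$ and a list $\beta\in P^*$, we let $x(\beta)=\sum_{i\le|\beta|}x(\beta_i)$.

We use the following case of **Feige's inequality** [11]. If $X_1,\dots,X_k$ are independent non-negative random variables with common mean $\mu>0$, then
$$\Pr\big(X_1+\dots+X_k<(k+1)\mu\big)\ge 1/13 .$$

### 2.2 Branching Markov Decision Processes

A BMDP has a set $P$ of $S$ types, each with between 1 and $A$ actions. Every type-action *pair* $z=(q,a)$ has a cost $c(z)>0$ and a finitely supported distribution $p(z)$ on $P^*$. A state is a list of entities. In one step the controller *expands* an entity of some type $q$: it picks an action $a$ and pays $c(q,a)$, and the entity is replaced in place by a list drawn from $p(q,a)$. We write
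$$M_zx=\mathbb E_{\beta\sim p(z)}[x(\beta)].$$

Let $V^*(q)$ be the infimum of the expected total cost from a single entity of type $q$. It is known [9; 13, Section 3] that
$$V^*(q)=\min_a\big(c(q,a)+M_{q,a}V^*\big),\tag{$\spadesuit$}$$
and that $V^*$ is attained by fixing one action for each type.

Throughout, $B\geq 1$ and $\sigma\ge1$ are numbers such that, for all types $q$ and pairs $z$,
$$1\le c(z)\le B,\qquad V^*(q)\le B,\qquad \mathbb E_{\beta\sim p(z)}|\beta|^2\le\sigma^2 .$$
The lower bound on the costs fixes their unit. Strategies other than the optimal one may have infinite cost. Finiteness of $V^*$ cannot be dropped: if one of two untried actions creates a type of infinite value, no learner can guarantee finite expected cost.

### 2.3 Learners and Regret

A learner knows the types and their actions, but not $c$, $p$ or $B$. It plays $K$ episodes. Episode $k$ starts with one entity of type $s_k$, where $s_1,\dots,s_K$ is an arbitrary fixed sequence, and ends only when no entity is left. After each step the learner observes the cost and the offspring. With $W=\sum_kV^*(s_k)\le BK$, its *regret* is
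$$R_K=\mathbb E[\text{total cost of the $K$ episodes}]-W\ \ge0 .$$

We consider three orders of expansion. In *free order*, which is the semantics of [13], the learner chooses the entity. In *stack order*, the first entity of the list is expanded. In *breadth-first order*, an oldest entity is expanded. The value $V^*$ is the same in all three, because once an optimal action is fixed for each type, the total cost depends only on the almost surely finite family tree.

## 3 Q-learning with Dyadic Increments

The learner works in *phases* of $n_0,2n_0,4n_0,\dots$ steps, where $n_0$ is the least power of two that is at least $\max(SA,256)$. Phases ignore the boundaries between episodes, and all estimates are discarded when a phase ends. We describe a phase of length $n$, with steps numbered from 1. Let
$$\iota=4\ln n,\qquad r=\lceil13\iota\rceil .$$

### 3.1 The Q-values

Given non-negative numbers $x_1,\dots,x_k$, deal them in turn into $r$ groups. For each group, divide its sum by its size plus one. The *lower mean* $\operatorname{lm}(x_1,\dots,x_k)$ is the least of these $r$ quotients. It is 0 if some group is empty.

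The learner maintains value vectors $V_0=\mathbf 0\le V_1=\mathbf 1\le V_2\le\cdots$, and uses $V_t$ in step $t$. For $u\ge1$, let $\operatorname{low}(u)$ be the largest power of two dividing $u$, and put
$$u^-=u-\operatorname{low}(u),\qquad D_u=V_u-V_{u^-}\ge\mathbf 0 .$$
Let $C(t)$ consist of the positive numbers among $t,t^-,(t^-)^-,\dots$. Then $V_t=\sum_{u\in C(t)}D_u$.

Each increment is evaluated only on samples drawn after it was fixed. Let $z_s$ and $\beta_s$ denote the pair used and the offspring observed in step $s$. For $u\in C(t)$, define
$$L_{t,u}(z)=\operatorname{lm}\big(D_u(\beta_s):\ u\le s<t,\ z_s=z\big).$$
Let $\hat c_t(z)=c(z)$ if $z$ was used earlier in the phase, and $\hat c_t(z)=0$ otherwise. The Q-values are
$$Q_t(z)=\hat c_t(z)+\sum_{u\in C(t)}L_{t,u}(z).$$

If the entity expanded in step $t$ has type $q_t$, the learner plays an action $a_t$ minimising $Q_t(q_t,\cdot)$, so that $z_t=(q_t,a_t)$. It sets
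$$V_{t+1}(q_t)=\max\{V_t(q_t),\,Q_t(z_t)\}$$
and leaves the other entries unchanged. Note that $V_{t+1}$ is determined before $\beta_t$ is drawn.

### 3.2 The Choice of Entity

Each entity is marked *active* or *waiting*, and only active entities are expanded. If no entity is active at the start of a step, one entity is *admitted*, that is, made active. This is a waiting entity if there is one, and otherwise the initial entity of the next episode.

Offspring are born active. After each step, some active entities may be *deferred*, that is, made waiting, by the rule below. At the end of the phase, all remaining active entities are deferred.

**Free order.** Let $h=\lceil\sigma\sqrt{n/S}\,\rceil$. The learner expands an active entity whose type has the least value under $V_t$. If a type has more than $h$ active entities after the step, the excess is deferred. This is the only use the learner makes of $\sigma$.

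**Stack order.** Here we assume that $|\beta|\le m$ for all offspring lists, and take $\sigma\le m$. The learner has no choice of entity, so the marks serve only the analysis. Let $h=m^2B^2\iota$. If the list $\alpha$ of active entities after step $t$ satisfies $(V_t\wedge B)(\alpha)>h$, all of them are deferred. Admission takes the first entity of the state. The active entities thus form a prefix of the state, which is consistent with stack order.

In both cases, at most $h$ active entities of each type remain after each step. For stack order this holds because $V_t\wedge B\ge\mathbf 1$.

### 3.3 Memory and Time

The set $C(t)$ has at most one element $u$ for each value of $\operatorname{low}(u)$. Moreover, $u\in C(t)$ exactly when $u\le t<u+\operatorname{low}(u)$. It therefore suffices to keep $r$ sums and a counter for each pair and each power of two, together with the vectors $V_u$ for $u\in C(t)$. This is $O(SA\log^2n)$ numbers. In free order, the marks need $2S$ further counters.

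Time stamps allow sums to be reset, and old entries of $V$ to be saved, only when they are accessed. A step then takes $O((A+|\beta_t|)\log^2n)$ amortised arithmetic operations.

## 4 Regret of Q-Learning for BMDPs

The analysis has four stages. We first show that the values are optimistic, and that the squared errors of the Q-values have a sum that is polylogarithmic in $n$. We then bound the cost of a phase in terms of the number of deferrals. Next we bound that number for each order. Finally, we sum over the phases.

Until Section 4.4 we fix a phase of length $n$ and condition on the history before it. Sums over $t$ range over the steps actually played, of which there are fewer than $n$ if the last episode ends early. We write $\mathbb E_t$ for expectation given everything that precedes the drawing of $\beta_t$, and put
$$\rho=\sigma\iota^{5/2}\sqrt{SAn}.$$
Since $n\ge SA$, we have $\sigma SA\le\rho$.

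### 4.1 Accuracy of the Q-values

**Lemma 1.** *Let $(X_i,Y_i)$, $i\ge1$, be independent and identically distributed, with $0\le Y_i\le X_i$ and finite second moments. For $k\ge0$, let $L=\operatorname{lm}(X_1,\dots,X_k)$. Then:*

*(a) $\Pr(L>\mathbb EX_1)\le e^{-r/13}$;*

*(b) $\mathbb E\,(\mathbb EY_1-L)_+^2\le r^2\,\mathbb E[Y_1^2]/(k+1)$.*

*Proof.* (a) The claim is trivial if $\mathbb EX_1=0$ or some group is empty. Otherwise, by Feige's inequality, each quotient exceeds $\mathbb EX_1$ with probability at most $12/13$. The groups are independent, and $(12/13)^r\le e^{-r/13}$.

(b) Replacing each $X_i$ by $Y_i$ can only lower $L$. The quotient $\bar Y$ of a group of size $j$ satisfies
$$\mathbb E(\mathbb EY_1-\bar Y)^2=\frac{(\mathbb EY_1)^2+j\operatorname{Var}Y_1}{(j+1)^2}\le\frac{\mathbb E[Y_1^2]}{j+1}.$$
Every group has $j+1\ge(k+1)/r$. Now bound the largest of the $r$ squared errors by their sum. ∎

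To apply the lemma, draw in advance an infinite independent sequence of offspring lists for each pair, and consume one list whenever the pair is used. Given the history before step $u$, the vector $D_u$ is fixed, and the unused lists $\beta^1,\beta^2,\dots$ of $z$ are independent with law $p(z)$. Each $L_{t,u}(z)$ is one of the numbers
$$L^k_u(z)=\operatorname{lm}\big(D_u(\beta^1),\dots,D_u(\beta^k)\big),\qquad0\le k<n .$$

**Lemma 2.** *There is an event $G$ of probability at least $1-1/n$ on which $V_t\le V^*$ for all $t$.*

*Proof.* Let $G$ be the event that $L_u^k(z)\le M_zD_u$ for all $z,u,k$. By Lemma 1(a), it fails with probability at most $SAn^2e^{-\iota}\le1/n$.

On $G$ we have $Q_t(z)\le c(z)+M_zV_t$ for all $z$. Clearly $V_1\le V^*$. If $V_t\le V^*$, then the choice of $a_t$ and $(\spadesuit)$ give $Q_t(z_t)\le V^*(q_t)$, so $V_{t+1}\le V^*$. ∎

For a level $v>0$, define the *error at level $v$* by
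$$e_t(v)=\Big(M_{z_t}(V_t\wedge v)-\sum_{u\in C(t)}L_{t,u}(z_t)\Big)_+ .$$
Since $Q_t(z_t)\le V_{t+1}(q_t)$, we always have
$$M_{z_t}(V_t\wedge v)\le V_{t+1}(q_t)-\hat c_t(z_t)+e_t(v).\tag{$\heartsuit$}$$

The errors at level $v$ scale with $v$, although the learner does not know which level we are considering. Lemma 5 depends on this.

**Lemma 3.** *For every $v>0$,*
$$\mathbb E\sum_te_t(v)^2\le196\,\iota^5\sigma^2v^2SA\qquad\text{and}\qquad\mathbb E\sum_te_t(v)\le14\rho v .$$

*Proof.* Let $\bar D_u=(V_u\wedge v)-(V_{u^-}\wedge v)$. Then $\mathbf 0\le\bar D_u\le D_u$ and $V_t\wedge v=\sum_{u\in C(t)}\bar D_u$. As $|C(t)|\le1+\log_2n\le\iota$, the Cauchy–Schwarz inequality gives
$$e_t(v)^2\le\iota\sum_{u\in C(t)}\big(M_{z_t}\bar D_u-L_{t,u}(z_t)\big)_+^2 .$$

Fix $z$ and $u$. The steps $t$ with $z_t=z$ and $u\in C(t)$ use distinct sample sizes $k$. Their terms therefore sum to at most $\sum_{k<n}(M_z\bar D_u-L^k_u(z))_+^2$. By Lemma 1(b), the expectation of this sum, given the history before step $u$, is at most
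$$r^2(1+\ln n)\;\mathbb E_{\beta\sim p(z)}\big[\bar D_u(\beta)^2\big].$$

Now consider all $u$ with a given value of $\operatorname{low}(u)$. Their intervals $(u^-,u]$ are disjoint, and $V_t\wedge v$ is non-decreasing in $t$ with entries in $[0,v]$. Hence, on every run and for every list $\beta$,
$$\sum_u\bar D_u(\beta)^2\le\Big(\sum_u\bar D_u(\beta)\Big)^2\le v^2|\beta|^2 .$$
There are at most $\iota$ values of $\operatorname{low}(u)$ and at most $SA$ pairs. Thus
$$\mathbb E\sum_te_t(v)^2\le\iota^2r^2(1+\ln n)\,\sigma^2v^2SA .$$
The first claim follows from $r\le14\iota$ and $1+\ln n\le\iota$. The second follows by Cauchy–Schwarz. ∎

### 4.2 The Cost of a Phase

Let $U_t=V_t\wedge B$ and $\Delta_t=U_{t+1}(q_t)-U_t(q_t)$. Then $\Delta_t\ge0$ and $\sum_t\Delta_t\le SB$. On $G$ we have $U_t=V_t$ for all $t$, so $(\heartsuit)$ becomes
$$M_{z_t}U_t-U_t(q_t)\le\Delta_t-\hat c_t(z_t)+e_t(B).\tag{$\diamondsuit$}$$

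Let $\alpha_t$ list the active entities in step $t$ after any admission. Let $\alpha_t'$ list those left after the expansion and the deferral rule. At most $h$ entities of $\alpha_t'$ have type $q_t$, and only this type changes its value. Therefore
$$U_{t+1}(\alpha_t')\le U_t(\alpha_t)+U_t(\beta_t)-U_t(q_t)+h\Delta_t.\tag{$\clubsuit$}$$

We write $\hat V_k$ for the estimate $V_t(s_k)$ at the first step $t$ of episode $k$.

**Lemma 4.** *Let $I$ be the set of episodes that begin in the phase, and let $F'$ be the number of waiting entities admitted in it. Then*
$$\mathbb E\sum_tc(z_t)\le\mathbb E\sum_{k\in I}\big(\hat V_k\wedge V^*(s_k)\big)+B\,\mathbb EF'+hSB+O(B\rho).$$

*Proof.* Let $X$ be the total value of the admitted entities, each measured by $U_t$ at its admission. Summing $(\clubsuit)$ over the phase gives
$$0\le X+\sum_t\big(U_t(\beta_t)-U_t(q_t)\big)+hSB .$$
Add the costs to both sides and use $\mathbb E_tU_t(\beta_t)=M_{z_t}U_t$ to obtain
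$$\mathbb E\sum_tc(z_t)\le hSB+\mathbb E\Big[X+\sum_t\big(c(z_t)+M_{z_t}U_t-U_t(q_t)\big)\Big].$$

The bracket is always at most $3\sigma Bn$, so the complement of $G$ contributes at most $3\sigma B$. On $G$ we have $X\le\sum_{k\in I}(\hat V_k\wedge V^*(s_k))+BF'$. Also on $G$, by $(\diamondsuit)$, the sum over $t$ is at most
$$\sum_t\big(c(z_t)-\hat c_t(z_t)+\Delta_t+e_t(B)\big)\le SAB+SB+\sum_te_t(B).$$
Lemma 3 completes the proof. ∎

### 4.3 The Number of Deferrals

Lemma 4 charges $B$ for each deferred entity. To match its last term, we can afford only about $\rho$ deferrals. A single potential function does not give this: the total error is about $B\rho$, which could pay for $B\rho$ entities of estimated value 1. We therefore use one potential for each scale of values. Expanding the cheapest entity first ensures that the potential at scale $v$ is driven only by the errors at level $v$.

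Let $F$ be the number of deferrals in the phase.

**Lemma 5.** *In free order, $\mathbb EF=O(\rho\ln(2B))$.*

*Proof.* We have $\sigma\sqrt{n/S}\le h\le2\sigma\sqrt{n/S}$. The end of the phase thus causes at most $hS\le2\rho$ deferrals.

The deferral rule causes at most $|\beta_t|$ deferrals in step $t$, and $\mathbb E(\sum_t|\beta_t|)^2\le\sigma^2n^2$. By Cauchy–Schwarz, these contribute at most $\sigma\sqrt n\le\rho$ to $\mathbb EF$ outside $G$.

On $G$, all values $V_t(q)$ with $t\ge1$ lie in $[1,B]$. This range is covered by $O(\ln(2B))$ intervals of the form $[v/2,v)$. Fix such a $v$, and let $f_t$ count the entities deferred by the rule in step $t$ whose value under $V_t$ lies in $[v/2,v)$. It suffices to prove $\mathbb E\sum_tf_t=O(\rho)$. We do this without conditioning on $G$.

Define weights and a potential function by
$$w_t(q)=\begin{cases}V_t(q)/v&\text{if }V_t(q)<v,\\0&\text{otherwise,}\end{cases}\qquad\quad\varphi(x)=\begin{cases}x^2/h&\text{if }0\le x\le h/2,\\x-h/4&\text{if }x\ge h/2.\end{cases}$$
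The derivative $\varphi'(x)=(2x/h)\wedge1$ lies in $[0,1]$, vanishes at 0, and is $(2/h)$-Lipschitz. Put
$$\Psi_t=w_t(\alpha_t),\qquad\xi_t=w_t(\beta_t)-w_t(q_t),\qquad\theta_t=\frac{(V_{t+1}(q_t)\wedge v)-(V_t(q_t)\wedge v)}{v}.$$
Then $\theta_t\ge0$ and $\sum_t\theta_t\le S$. We follow $\varphi$ of the total active weight through one step.

1. An admission takes the weight from 0 to less than 1. It raises the potential by at most $1/h$.
2. The expansion changes the weight by $\xi_t$. It changes the potential by at most $\varphi'(\Psi_t)\xi_t+\xi_t^2/h$.
3. Deferrals lower the weight by at least $f_t/2$. If $f_t>0$, then $h$ entities of weight at least $1/2$ stay active, so the weight remains at least $h/2$. As $\varphi$ has slope 1 there, the potential falls by at least $f_t/2$.
4. Replacing $w_t$ by $w_{t+1}$ affects at most $h$ active entities and raises the weight of each by at most $\theta_t$. It raises the potential by at most $h\theta_t$.

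The potential starts at 0 and stays non-negative. Also $\mathbb E_t\xi_t^2\le\sigma^2+1\le2\sigma^2$. Hence
$$\frac12\,\mathbb E\sum_tf_t\le\frac{3\sigma^2n}{h}+hS+\mathbb E\sum_t\varphi'(\Psi_t)\,\mathbb E_t\xi_t .$$
The first two terms add up to at most $5\sigma\sqrt{Sn}\le5\rho$.

In the last sum, steps with $\Psi_t=0$ contribute nothing. If $\Psi_t>0$, some active entity has value below $v$. The learner expands a cheapest active entity, so $V_t(q_t)<v$. Since $w_t\le(V_t\wedge v)/v$, it follows that
$$\mathbb E_t\xi_t\le\frac{M_{z_t}(V_t\wedge v)-V_t(q_t)}{v}.$$
If $V_{t+1}(q_t)<v$, then $(\heartsuit)$ bounds this by $\theta_t+e_t(v)/v$. Otherwise the value of $q_t$ crosses $v$ in this step. That happens at most once per type, and we use $\mathbb E_t\xi_t\le\sigma$ instead.

By Lemma 3, the last sum therefore has expectation at most $S+14\rho+\sigma S=O(\rho)$. ∎

On a stack we cannot give priority to cheap entities. We use instead that every step costs at least 1, which gives the estimated value of the stack a negative drift.

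**Lemma 6.** *In stack order, $\mathbb EF=O\big(\iota^5m^2B^2S(A+B)\big)$.*

*Proof.* Each $U_u(\beta_u)$ lies in $[0,mB]$. Apply the Azuma–Hoeffding inequality to each of the at most $n^2$ intervals of steps, treating unplayed steps as zero increments. With probability at least $1-n^2e^{-\iota}\ge1-1/n$, every interval $[s,t]$, of length $j$ say, satisfies
$$\sum_{u=s}^t\big(U_u(\beta_u)-M_{z_u}U_u\big)\le mB\sqrt{j\iota/2}\le\frac j2+\frac h4 .$$
We always have $F\le(m+1)n$. Runs on which this event or $G$ fails thus contribute $O(m)$ to $\mathbb EF$. Assume that both events hold.

Suppose the deferral rule applies in step $t$, to entities whose total value under $U_t$ is $\Phi>h$. There are at most $\Phi$ of them. Let $s\le t$ be the latest step with an admission. From $U_s(\alpha_s)\le B$ and $(\clubsuit)$ we get
$$\Phi\le B+\sum_{u=s}^t\big(U_u(\beta_u)-U_u(q_u)+h\Delta_u\big).$$

Let $\chi_u$ be 1 if step $u$ is the first use of $z_u$ in the phase, and 0 otherwise. Then $\hat c_u(z_u)\ge1-\chi_u$. The interval bound and $(\diamondsuit)$ give
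$$\Phi\le B+\frac h4+\sum_{u=s}^t\Big(e_u(B)-\frac12+\chi_u+(h+1)\Delta_u\Big).$$
Now $B+h/4\le h/2<\Phi/2$, and $x-\frac12\le x^2/2$ for all $x$. Therefore
$$\Phi\le\sum_{u=s}^t\big(e_u(B)^2+2\chi_u+4h\Delta_u\big).$$

The intervals $[s,t]$ of different applications are disjoint, because each application leaves no active entity. The end of the phase adds at most $h$ deferrals. Thus
$$F\le\sum_te_t(B)^2+2SA+4hSB+h,$$
and Lemma 3 gives the claim. ∎

### 4.4 The Regret Bounds

Let $Z_K=\mathbb E\sum_{k\le K}(V^*(s_k)-\hat V_k)_+$ be the total shortfall of the learner's estimates.

**Theorem 7.** *For every $K$, the learner of Section 3 completes all $K$ episodes almost surely, and the following hold.*

*(a) In free order, with $\Lambda=\ln(2\sigma BSAK)$,*
$$R_K+Z_K=O\big(\Lambda^{7/2}\sigma B\sqrt{SAW}+\Lambda^7\sigma^2B^2SA\big).$$

*(b) In stack order, with at most $m$ offspring and $\Lambda=\ln(2mBSAK)$,*
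$$R_K+Z_K=O\big(\Lambda^{5/2}\sigma B\sqrt{SAW}+\Lambda^6m^2B^3S(A+B)\big).$$

*Proof.* In case (a), let $\kappa=\sigma B\sqrt{SA}\,\ln(2B)$ and $\lambda=0$. In case (b), let $\kappa=\sigma B\sqrt{SA}$ and $\lambda=m^2B^3S(A+B)$. By Lemmas 5 and 6, a phase of length $n$ satisfies
$$B\,\mathbb EF+hSB+B\rho=O\big(\kappa\sqrt n\,\ln^{5/2}n+\lambda\ln^5n\big).$$
Summed over the phases of length at most $y$, these bounds are $O(g(y))$, where
$$g(y)=\kappa\sqrt y\,\ln^{5/2}y+\lambda\ln^6y .$$
The function $g$ is increasing and concave on $[256,\infty)$.

Stop the learner after $J$ phases. Let $C_J$ be its total cost, which is bounded, and let $Z^J$ be the expected shortfall over the episodes begun so far. The last phase that starts has length at most $C_J+n_0$, because all earlier phases were completed and every step costs at least 1. Each admission of a waiting entity is preceded by its deferral, so the total of $F'$ is at most the total of $F$.

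Sum Lemma 4 over the phases that start and apply Jensen's inequality. This yields
$$\mathbb EC_J+Z^J\le W+O(g(y)),\qquad\text{where }y=\mathbb EC_J+n_0 .$$

In particular, $y\le W+n_0+O(g(y))$. Since $g(y)=O((\kappa+\lambda)y^{3/4})$, we get $y=O(W+n_0+(\kappa+\lambda)^4)$, and so $\ln y=O(\Lambda)$. Substituting this back, and using $n_0=O(\kappa^2)$, gives $y=O(W+\kappa^2\Lambda^5+\lambda\Lambda^6)$. Hence
$$g(y)=O\big(\kappa\Lambda^{5/2}\sqrt W+\kappa^2\Lambda^5+\lambda\Lambda^6\big).$$

This bound does not depend on $J$. Letting $J\to\infty$ gives both claims by monotone convergence. The expected total cost is finite, so the number of steps is almost surely finite. ∎

The theorem also gives a finite-time counterpart of the convergence result of [13].

**Corollary 8.** *Suppose that all episodes start with type $q_0$, and let $0<\varepsilon\le B$. In free order, after $K=\tilde O(\sigma^2B^3SA/\varepsilon^2)$ episodes, with probability at least $9/10$,*
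$$V^*(q_0)-\varepsilon\le\max_{k\le K}\hat V_k\le V^*(q_0).$$

*Proof.* As $R_K\ge0$, Theorem 7(a) gives $Z_K/K\le\varepsilon/20$ for such a $K$. By Markov's inequality, the first inequality fails with probability at most $1/20$. By Lemma 2, the second fails with probability at most $\sum_{j\ge0}1/(2^jn_0)\le1/128$. ∎

The median of $O(\log(1/\delta))$ independent runs raises the confidence to $1-\delta$.

The regret bounds extend to turn-based games. Suppose an adversary picks the actions of some types, and $(\spadesuit)$ has a maximum at those types, as in [9]. The choice of action was used only in Lemma 2, to show $Q_t(z_t)\le V^*(q_t)$. At the adversary's types, this inequality holds for every action.

## 5 Lower Bounds

The bounds of this section apply to all learners, including randomised ones with unlimited memory that know $B$ and $\sigma$.

### 5.1 Optimality of Both Terms

**Theorem 9.** *Let $d=1+\lfloor\log_2S\rfloor$, $A\ge2$, $\sigma\ge2$, $B\ge4d$ and $K\ge2\sigma^2B$. For every learner, in any of the three orders, there is a BMDP with these parameters and a single initial type on which*
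$$R_K=\Omega\Big(\sigma\sqrt{B^3SAK/d}+\sigma^2B^2SA/d\Big).$$

*Proof.* Number the types $1,\dots,S$ and the actions $1,\dots,A$. All episodes start with type 1. If $A(q-1)+a+1\le S$, the pair $(q,a)$ costs 1 and produces one entity of type $A(q-1)+a+1$. These pairs form a tree with root 1 and depth at most $d-1$.

The other $\nu=SA-S+1\ge\max(2,SA/2)$ pairs are called *arms*, and using one is a *pull*. An arm at a type of depth $j$ costs $d-j$. Thus every entity of type 1 leads to exactly one pull, at total cost $d$.

Let $m=\lfloor\sigma^2/2\rfloor\ge2$ and $b=B/(2d)\ge2$, so that $K\ge8mb$. Put
$$T=\max\Big\{\frac{Kb}2,\ \frac{m\nu b^2}{1024}\Big\},\qquad\eta=\sqrt{\frac{m\nu}{256\,T}}\le\frac2b .$$
An arm of mean $\mu$ produces $m$ entities of type 1 with probability $\mu/m$, and none otherwise. In instance $i\in\{1,\dots,\nu\}$, arm $i$ has mean $1-1/b$ and all other arms have mean $1-1/b+\eta$. In instance 0, which serves only for comparison, all arms have mean $1-1/b+\eta$.

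*Regret in instance $i\ge1$.* Let $N$ count all pulls, and let $N'$ count the pulls of arms other than $i$. We may assume $\mathbb E_iN<\infty$, since otherwise the regret is infinite. The number of pulls equals $K$ plus the number of offspring they produce. By Wald's identity,
$$\mathbb E_iN=K+(1-1/b)\,\mathbb E_iN+\eta\,\mathbb E_iN' .$$
The expected cost is therefore $d\,\mathbb E_iN=dbK+db\eta\,\mathbb E_iN'$. It follows that $V^*(1)=db$ and
$$R_K=\tfrac12B\eta\,\mathbb E_iN' .$$
Every type has value at most $d+(1+1/b)db\le B$, and all second moments are at most $2m\le\sigma^2$. So the instance has the required parameters.

*Instance 0 runs for a long time.* In instance 0, whatever the learner does, $N$ is distributed as the total size of $K$ independent Galton–Watson trees. We claim that $\Pr_0(N\ge T)\ge1/2$.

Suppose first that $T=Kb/2$. Lowering the offspring mean to $1-1/b$ can only shrink the trees. Their total size then has mean $Kb$ and variance at most $Kmb^3$. By Chebyshev's inequality, it is below $T$ with probability at most $4mb/K\le1/2$.

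Otherwise $\eta=2/b$, and the offspring mean is $1+1/b$. The offspring generating function $\psi$ then satisfies $\psi(1-x)\le1-(1+1/b)x+mx^2$ on $[0,1]$. For $x=1/(mb)$, the right-hand side equals $1-x$. Each tree is therefore finite with probability at most $1-1/(mb)$, and all $K$ trees are finite with probability at most $e^{-8}$. This proves the claim.

*Change of measure.* Let $H_i$ be the event that at least $\lceil T\rceil$ pulls are made, and that at least half of the first $\lceil T\rceil$ pulls avoid arm $i$. When $N\ge T$, at most one of the events $H_i$ fails. The average of $\Pr_0(H_i)$ over $i$ is thus at least $\frac12(1-1/\nu)\ge1/4$.

Instances 0 and $i$ differ only in arm $i$. With $p_0=(1-1/b)/m$, one pull of this arm contributes Kullback–Leibler divergence at most
$$\frac{(\eta/m)^2}{p_0(1-p_0)}\le\frac{4\eta^2}m .$$
Stop the history after $\lceil T\rceil\le2T$ pulls. By the chain rule, the average over $i$ of $\mathrm{KL}(\Pr_0\,\|\,\Pr_i)$ is at most $(2T/\nu)\cdot4\eta^2/m=1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

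Hence $\Pr_i(H_i)\ge1/8$ for some $i$. For this instance, $\mathbb E_iN'\ge T/16$, and
$$R_K\ge\frac{B\eta T}{32}=\frac{B\sqrt{m\nu T}}{512}.$$
The two terms in the definition of $T$ give the two terms of the claim. ∎

### 5.2 Breadth-first Order

**Theorem 10.** *For every $d\ge1$ and every learner in breadth-first order, there is a deterministic BMDP with $3d+1$ types, at most two actions per type, unit costs, at most four offspring and $V^*\le9$, on which $R_1\ge2^d-2$.*

*Proof.* The types are $q_0,\dots,q_d$, together with $x_i$ and $y_i$ for $0\le i<d$. The episode starts with $q_0$, and $q_d$ has no offspring. For $i<d$, one action of $q_i$ produces $x_i$ and the other produces $y_i$.

For each $i$, an independent fair coin, tossed before the episode, selects one of $x_i,y_i$ to produce four copies of $q_{i+1}$. The other has no offspring. Then $V^*(q_i)\le2$ for all $i$, and all values are at most 9.

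The entities of type $q_i$ form generation $2i$. All of them are expanded before any entity of type $x_i$ or $y_i$. Their number and the actions chosen for them are therefore independent of coin $i$. Hence the expected number of entities of type $q_{i+1}$ is twice that of type $q_i$. Averaged over the coins, the expected cost is at least $2^d$, so the same holds for some outcome of the coins. ∎

The proof applies equally when a whole generation is expanded at once. On the same instances, Theorem 7 gives $R_1=\tilde O(d)$ in free order and in stack order.

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax regret of total-cost control of BMDPs, and attained it with a model-free learner. Explosive strategies do not prevent efficient learning, provided that the optimal cost is bounded and entities are expanded in a suitable order. Three semantics with identical optimal values thus behave differently for learning: free order and stack order share the optimal leading term, while breadth-first order can cost exponentially more.

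Our bounds concern the update of Section 3, and we claim no rate for the plain update of [13]. We have not optimised the logarithmic factors. We leave open whether the additive term for stack order can be reduced to the one for free order.
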